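# Consistency of maximum Poisson Approximate Likelihood estimators in over-dispersed compartmental models over long time horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whitehouse, Whiteley and Rimella proved that maximum Poisson Approximate Likelihood (PAL) estimators are consistent as the population size $n$ grows, for equi-dispersed compartmental models observed over a fixed horizon $T$. With random transmission and reporting rates the horizon must grow too, and consistency in this joint regime has been an open problem. We establish it for populations with immigration and emigration, with no relation imposed between $n$ and $T$, and with non-asymptotic error bounds. The main step shows that the relative entropy between the exact law of the data and the PAL is at most $T$ times a negative power of $n$. The results cover prevalence and aggregated incidence data and allow seasonal forcing. When the force of infection carries gamma noise, no stability condition on the epidemic or the filter is needed. For an over-dispersed SEIR model, all six transmission and reporting parameters are consistently estimated. For closed populations, an example shows that no consistent estimator need exist.

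## 1 Introduction

Compartmental models fitted to surveillance data usually need more variability than binomial counts supply [8, 12]. As a simple example, consider a discrete-time SEIR model with births, deaths and imported infections, in which new infections and reported cases are
$$
B_t\sim\mathrm{Bin}\big(S_t,\,1-e^{-\beta\xi_tI_t/n_t}\big),\qquad y_t\sim\mathrm{Bin}(I_t,q_t). \tag{1.1}
$$
Here $n_t$ is the current population size, the $\xi_t$ are gamma variables with mean one, and the $q_t$ are random reporting probabilities. The likelihood is intractable. Whitehouse, Whiteley and Rimella [14] approximate it by running a Poisson filter given $(\xi_t,q_t)_{t\le T}$ and then integrating these variables out.

Their consistency theorem [14, Theorem 1] concerns non-random rates, a fixed horizon $T$, and population size $n\to\infty$. It does not apply to (1.1), where data over a fixed horizon involve only $T$ draws of $(\xi_t,q_t)$, however large $n$ is. Whitehouse [13, Section 5.1] raises the problem of proving consistency and identifiability as $n$ and $T$ grow together.

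There are two obstacles. First, the estimates in [14] are proved by induction on time and are not uniform in $T$. Second, they determine the log-PAL up to $o(n)$, whereas an over-dispersed observation carries information of order one. The error must therefore be reduced to $o(1)$ per observation. Our argument has four steps:

1. regard the integrated PAL as the law of a generative model;
2. show that this law is close to the true law in relative entropy per observation, uniformly in $T$;
3. show that under this law the maximum PAL estimator concentrates exponentially in $T$, uniformly over large $n$;
4. transfer the conclusion to the true law by a change of measure.

Section 3 specifies the models and section 4 the PAL. Section 5 contains the entropy bound (theorem 1) and the main consistency result (theorem 2). Section 6 gives examples and describes what is not covered. All proofs are in the appendices.

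## 2 Connections to the literature

#### Poisson and related approximations

PALs [14] developed from the multinomial filters of [15]. Consistency of a categorical analogue for individual-based models is proved in [11], and PAL changepoint tests are analysed in [10]. For random reporting probabilities, [13] proves that a Laplace version of the filter recovers the hidden states and reporting probabilities. All this theory has $T$ fixed. In simulations from an over-dispersed model, [7] found the log-PAL to fall below the log-likelihood on average. Theorem 1 bounds the expected shortfall for the models considered here.

#### Consistency results for hidden Markov models

Consistency as $T\to\infty$ is proved for general hidden Markov models in [5]. The misspecified case is treated in [4], and perturbed likelihoods in [2]. These works fix the data-generating model. Here it changes with $n$, and the hidden dynamics become degenerate in the limit.

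#### Techniques

Combining exponential separation of laws with a local envelope of the likelihood follows the strategy of [5]. Bounding estimation error by approximation entropy plus a covering term goes back to [1]. Absorbing the unstable part of a dynamical system into its noise is the idea of asymptotic coupling [6]. The proof of lemma 6 is a coupling argument of the type used for Doeblin–Fortet chains [3].

## 3 Models

### 3.1 Notation

We write $[m]=\{1,\dots,m\}$, $|\cdot|$ for the $\ell^1$ norm, $\odot$ for the element-wise product, and $\mathbf e_i$ for the $i$th basis vector. For $x\in\mathbb R^m_{\ge0}$ let $\eta(x)=x/|x|$, with $\eta(0)=0$. The Poisson and binomial mass functions are $\mathrm{Pois}(y;u)$ and $\mathrm{Bin}(y;z,q)$, with products taken over coordinates for vectors. Positive constants $c,C$ may change from line to line and never depend on $n$, $t$ or $T$. Dependence on the parameter $\theta\in\Theta$ is often suppressed.

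### 3.2 Over-dispersed Latent Compartmental Model

Time is divided into observation periods $t=1,2,\dots$, each consisting of $\tau$ steps. Let $nX_{t-1}\in\mathbb N_0^m$ be the compartment counts at the start of period $t$. A latent variable $W_t$ is drawn from a distribution $G_t^\theta(\cdot\mid\eta(X_{t-1}))$. Then, for $s=1,\dots,\tau$:

1. each individual in compartment $i$ independently moves to $j$ with probability $K^{(i,j)}_{t,s,\eta}(\theta,W_t)$, where $\eta$ is the current vector of proportions;
2. a vector of $\mathrm{Pois}(n\alpha_{t,s}(\theta,W_t))$ individuals immigrates;
3. each individual in compartment $i$ independently remains with probability $\delta^{(i)}_{t,s}(\theta,W_t)$, and otherwise emigrates.

The resulting counts are $nX_t$. Initially, either $nX_0\sim\mathrm{Pois}(nx_0(\theta))$, or each of $n$ individuals is independently placed in compartment $i$ with probability $x_0^{(i)}(\theta)$ and is absent with any remaining probability. This is the model of [14, Sections 3 and 6], with the state recorded just after emigration, and with the law of $W_t$ allowed to depend on the state.

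#### SEIR example

Take $m=4$, $\tau=1$, and let $W_t$ be the random force of infection:
$$
W_t=\beta\xi_t\,\eta^{(3)}(X_{t-1}),\qquad
K(\theta,w)=\begin{bmatrix}e^{-w}&1-e^{-w}&0&0\\0&e^{-\rho}&1-e^{-\rho}&0\\0&0&e^{-\gamma}&1-e^{-\gamma}\\0&0&0&1\end{bmatrix}, \tag{3.1}
$$
with independent $\xi_t\sim\mathrm{Gamma}(\sigma_\xi,\sigma_\xi)$. Using $W_t$ in place of $\xi_t$ as the latent variable changes neither the model nor its integrated PAL. It does move all the nonlinearity out of $K$ and into $G_t$.

### 3.3 Observation Models

There is a set $\mathcal O$ of $k$ observed quantities $Z_t^{(a)}$, of one of two types.

* **Case (I), prevalence data.** Here $a=i$ is a compartment, and $Z_t^{(a)}$ is its count just before the last emigration of period $t$.
* **Case (II), aggregated incidence data.** Here $a=(i,j)$, and $Z_t^{(a)}$ is the number of moves from $i$ to $j$ during period $t$.

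Reporting probabilities $q_t^{(a)}$ are drawn independently from densities $f_\theta^{(a)}$ on $[0,1]$, and we observe
$$
Y_t^{(a)}\sim\mathrm{Bin}(Z_t^{(a)},q_t^{(a)}).
$$
The law of $Y_{1:T}$ is denoted $\mathbb P^\theta_{n,T}$.

## 4 Filtering recursions and the integrated PAL

#### The prediction step

For $x\in\mathbb R^m_{\ge0}$ and a latent value $w$, put $v_0=x$ and
$$
\Lambda_s=\mathrm{diag}(v_{s-1})K_{t,s,\eta(v_{s-1})},\qquad v_s=\delta_{t,s}\odot(\Lambda_s^\top\mathbf 1+\alpha_{t,s}),\qquad s=1,\dots,\tau,
$$
where $\Lambda_s=0$ if $v_{s-1}=0$. Define $\Phi_t(x,w)=v_\tau$. Define also $H_t(x,w)\in\mathbb R^k$, and an $m\times k$ matrix $\Gamma_t(x,w)$ with columns $\Gamma_t^{(a)}$, by
$$
\begin{aligned}
\text{(I)}\quad&H_t^{(i)}=(\Lambda_\tau^\top\mathbf 1+\alpha_{t,\tau})^{(i)},&\Gamma_t^{(i)}&=\delta^{(i)}_{t,\tau}\mathbf e_i;\\
\text{(II)}\quad&H_t^{(i,j)}=\textstyle\sum_{s=1}^\tau\Lambda_s^{(i,j)},&\Gamma_t^{(i,j)}&=\delta^{(j)}_{t,\tau}\big(\Lambda_\tau^{(i,j)}/H_t^{(i,j)}\big)\mathbf e_j .
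\end{aligned}
$$
Each column of $\Gamma_t$ is non-negative with sum at most one.

#### The update step

Starting from $\lambda_0=x_0(\theta)$, generate
$$
\begin{aligned}
&W_t\sim G_t(\cdot\mid\eta(\lambda_{t-1})),\qquad q_t^{(a)}\sim f^{(a)},\\
&L_t=nH_t(\lambda_{t-1},W_t),\qquad Y_t\sim\mathrm{Pois}(q_t\odot L_t),\\
&\lambda_t=\Phi_t(\lambda_{t-1},W_t)+n^{-1}\Gamma_t(\lambda_{t-1},W_t)(Y_t-q_t\odot L_t).
\end{aligned}\tag{4.1}
$$
The last line is the recursion of [14, Algorithms 1 and 3], with migration included and intensities divided by $n$. It preserves non-negativity. Let $\mathbb Q^\theta_{n,T}$ be the law of $Y_{1:T}$ under (4.1). Then $\mathbb Q^\theta_{n,T}(y_{1:T})$ is the integrated PAL of [14, Section 6], which is evaluated there by sequential Monte Carlo.

#### The effect of a random reporting probability

For a density $f$ on $[0,1]$, $z\in\mathbb N_0$ and $L>0$, let
$$
\mathsf P_z(y)=\int_0^1\mathrm{Bin}(y;z,q)f(q)\,dq,\qquad \mathsf Q_L(y)=\int_0^1\mathrm{Pois}(y;qL)f(q)\,dq .
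$$
The first lemma says that these laws are close when $L$ is large and has small *relative* error as an estimate of $z$.

**Lemma 1.** *Let $f$ be absolutely continuous on $[0,1]$ and put $V=f(1)+\int|f'|$. Then*
$$
\sum_y|\mathsf P_z(y)-\mathsf Q_L(y)|\le\frac{V(\sqrt L+\sqrt{z+1})+(V+1)|z+1-L|}{L}.
$$

The second says that the update in (4.1) is small unless the observation exceeds $L$.

**Lemma 2.** *Suppose $f$ gives mass at least $cv^C$ to each subinterval of $[0,1]$ of length $v$. Then, with new constants,*
$$
-\log\mathsf Q_L(y)\le C\log(2+y+L)+\mathbb I[y>L]\big(y\log(y/L)-y+L\big). \tag{4.2}
$$
*If $\tilde q$ has density proportional to $f(q)\mathrm{Pois}(y;qL)$, then for all $v>0$,*
$$
\Pr\big(|\sqrt{\tilde qL}-\sqrt{y\wedge L}|>v\big)\le C(1+y+L)^Ce^{-v^2}. \tag{4.3}
$$

Both lemmas are proved in appendix A.

## 5 Consistency of maximum PAL estimators

### 5.1 Notation and definitions for the consistency results

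The data are generated with $\theta^*\in\Theta$. A *maximum PAL estimator* is any function $\hat\theta_{n,T}$ of the data whose log-PAL is within $1$ of $\sup_\theta\log\mathbb Q^\theta_{n,T}(Y_{1:T})$.

The *limit model* starts from $x_0(\theta)$ and evolves by
$$
w_t\sim G_t(\cdot\mid\eta(x_{t-1})),\qquad x_t=\Phi_t(x_{t-1},w_t),\qquad o_t=q_t\odot H_t(x_{t-1},w_t). \tag{5.1}
$$
This model is still random, so we compare parameters through the law of $(o_t)$. A *test sequence* $\varphi=(\varphi_t)$ consists of functions on $(\mathbb R^k_{\ge0})^l$, for some fixed $l$, which are $1$-Lipschitz and bounded by $1$. Put
$$
\bar\varphi(o_{1:T})=\frac1T\sum_{t=l}^T\varphi_t(o_{t-l+1:t}),\qquad \mathcal M_T(\theta;\varphi)=\mathbb E^\theta\big[\bar\varphi(o_{1:T})\big].
$$

The model is *periodic* if its ingredients have a common period in $t$. This includes time-homogeneous models. Under the assumptions below, $(o_t)$ then has a unique periodically stationary law $\Pi^\theta$ (lemma 6), and we set
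$$
\Theta^*=\{\theta\in\Theta:\Pi^\theta=\Pi^{\theta^*}\}.
$$

### 5.2 Assumptions

Fix $J\subseteq[m]$ containing every observed compartment in case (I), or the origin of every observed transition in case (II). Let $\mathcal S_\varepsilon$ be the set of probability vectors with $\eta^{(i)}\ge\varepsilon$ for all $i\in J$. All bounds below are uniform in $t,s,\theta$, and also in $w$ unless indicated.

**Assumption 1.** $\Theta\subset\mathbb R^d$ is compact. The matrix $K$ is Lipschitz in $(\theta,\eta)$, and $\alpha,\delta,x_0$ are bounded and Lipschitz in $\theta$. There are $\bar\delta<1$ and $c_0\in(0,1]$ such that $\delta^{(i)}\le\bar\delta$ for all $i$, and $\delta^{(i)}\alpha^{(i)}\ge c_0$ and $x_0^{(i)}\ge c_0$ for $i\in J$.

**Assumption 2.** Each $f_\theta^{(a)}$ satisfies the hypotheses of lemmas 1 and 2, with $V\le C$. Moreover $\sup_q|f^{(a)}_\theta(q)-f^{(a)}_{\theta'}(q)|\le C|\theta-\theta'|$.

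**Assumption 3.** For each $\varepsilon>0$ and $(\theta,\eta)\in\Theta\times\mathcal S_\varepsilon$, the law $G^\theta_t(\cdot\mid\eta)$ has a positive density $g^\theta_t(w\mid\eta)$ with respect to a fixed $\sigma$-finite measure $dw$. On this set, $g_t^\theta(w\mid\eta)\le g^*(w)$, and $\log g_t^\theta(w\mid\eta)$ is $h(w)$-Lipschitz in $(\theta,\eta)$. The functions $g^*,h$ may depend on $\varepsilon$ and satisfy $\int(1+h)^pg^*\,dw<\infty$ for all $p$.

**Assumption 4** (case (II) only). For each observed $(i,j)$ and each $\varepsilon>0$, $\log K^{(i,j)}$ is Lipschitz on $\Theta\times\mathcal S_\varepsilon$. There are $b\in(0,1/2]$ and $C$ such that, for all $\varepsilon>0$ and $\eta\in\mathcal S_\varepsilon$,
$$
\int K^{(i,j)}_{t,1,\eta}(\theta,w)^{-b}\,G_t^\theta(dw\mid\eta)\le C\varepsilon^{-C}.
$$

In case (I) we set $b=1/2$. Choose $M$ with $|x_0|\le M$ and $\bar\delta(M+|\alpha|)\le M$. Each $\Phi_t(\cdot,w)$ then maps the set
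$$
\mathcal X=\{x\in\mathbb R^m_{\ge0}:|x|\le M,\ x^{(i)}\ge c_0\text{ for }i\in J\}
$$
into itself.

**Assumption 5.** There are $C$ and $\omega\in(\bar\delta,1)$ such that every composition $\Phi_{t+j}(\cdot,w_j)\circ\dots\circ\Phi_{t+1}(\cdot,w_1)$ is $C\omega^j$-Lipschitz on $\mathcal X$.

Assumption 1 makes the population open. Assumption 2 holds for truncated Gaussian densities and for beta densities with both shapes greater than one, over compact parameter sets. Assumption 3 holds for gamma noise as in (3.1) when $J$ contains the infective compartments.

Assumption 5 is **automatic** when $K$ does not depend on $\eta$ given $w$, as in (3.1). In that case $\Phi_t(\cdot,w)$ is affine and $\bar\delta$-Lipschitz, whatever the transmission rate or the amplitude of seasonal forcing. Models without transmission noise are discussed in section 6.2.

### 5.3 Main consistency theorem and outline of the proof

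**Time-uniform laws of large numbers.** Section B.1 shows that $X_t$ follows the maps $\Phi_t(\cdot,W_t)$ with errors of order about $n^{-1/2}$, uniformly in $t$.

**Filtering accuracy.** Section B.2 constructs latent variables for (4.1) under which $\lambda_t$ stays equally close to $X_t$. The filter reuses the true $W_t$ and draws its reporting probabilities from their PAL conditional law. The difficulty is that an observation with $Y_t^{(a)}>L_t^{(a)}$ forces an update which can increase the error. We show that such updates are too rare to accumulate.

**Relative entropy.** Lemma 1 turns this accuracy into the following bound, proved in section B.3.

**Theorem 1.** *Under assumptions 1–5, for every $b'<b$ there is $C$ such that for all $n,T\ge1$,*
$$
\sup_{\theta\in\Theta}\mathrm{KL}\big(\mathbb P^\theta_{n,T}\,\|\,\mathbb Q^\theta_{n,T}\big)\le CTn^{-b'}.
$$

By Pinsker's inequality, the PAL is therefore asymptotically exact in total variation, uniformly in $\theta$, when $T=o(n^{b'})$.

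**Likelihood envelopes.** Sections B.4 and B.5 bound the supremum of the PAL over a small ball of parameters by a perturbation of the limit model. The radius of the ball need not shrink with $n$, which is what allows $T$ to grow arbitrarily slowly.

**Convergence of the maximum PAL estimators.** Combining these steps in section B.6 gives the main result.

**Theorem 2.** *Suppose that assumptions 1–5 hold, and let $0<b'<b$.*

*(i) For every test sequence $\varphi$ there is $C$ such that for all $n,T\ge1$,*
$$
\mathbb E^{\theta^*}\big|\mathcal M_T(\hat\theta_{n,T};\varphi)-\mathcal M_T(\theta^*;\varphi)\big|^2\le C\Big(\frac{\log(1+T)}T+n^{-b'}\Big).
$$

*(ii) If the model is periodic, then for every $\varepsilon>0$ there is $C_\varepsilon$ such that for all $n,T\ge1$,*
$$
\mathbb P^{\theta^*}_{n,T}\big(\mathrm{dist}(\hat\theta_{n,T},\Theta^*)\ge\varepsilon\big)\le C_\varepsilon\Big(\frac{\log(1+T)}T+n^{-b'}\Big).
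$$
*In particular, $\hat\theta_{n,T}$ converges to $\Theta^*$ in probability as $n,T\to\infty$ in any manner.*

*(iii) If the model is periodic and $T_n\ge n^\kappa$ for some $\kappa>0$, then $\hat\theta_{n,T_n}$ converges to $\Theta^*$ almost surely, under any joint construction of the data for different $n$.*

**Identifiability.** The set $\Theta^*$ is defined by the limit model alone, so the Poisson approximation adds no ambiguity to it. Proposition 1 shows that it is a single point for the SEIR example.

## 6 Discussion and examples

The propositions in this section are proved in appendix C.

### 6.1 An SEIR model with both kinds of over-dispersion

Consider (3.1) with immigration $\alpha=(\alpha_S,0,\alpha_I,0)$, where $\alpha_S,\alpha_I>0$, and a common survival probability $\delta\in(0,1)$. Suppose that $\alpha$, $\delta$ and $x_0$ are known, and that the $S$ and $I$ entries of $x_0$ are positive. The infective compartment is observed, with $q_t$ drawn from $\mathcal N(\mu_q,\sigma_q^2)$ truncated to $[0,1]$. This is the example of [14, Section 7.2], with the gamma noise added in the supplement of that paper. Let
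$$
\theta=(\beta,\rho,\gamma,\sigma_\xi,\mu_q,\sigma_q)
$$
range over a compact subset of $(0,\infty)^4\times[0,1]\times(0,\infty)$.

**Proposition 1.** *This model satisfies assumptions 1–5 with $b=1/2$, and $\Theta^*=\{\theta^*\}$.*

All six parameters are thus consistently estimated from a single series of under-reported counts.

### 6.2 Over-dispersion in the observations only

If $W_t$ is constant, assumption 3 is trivial and assumption 5 concerns the deterministic epidemic.

**Proposition 2.** *Let assumption 1 hold for a time-homogeneous model with constant $W_t$. Suppose that the Jacobian of $\Phi$ in $x$ is jointly continuous in $(x,\theta)$. If, for each $\theta$, all orbits in $\mathcal X$ converge to a fixed point at which the Jacobian has spectral radius less than one, then assumption 5 holds.*

### 6.3 Closed populations

Some condition sustaining the epidemic is necessary. Consider a point-source outbreak with compartments $E,I,R$, no migration, and initial counts $\mathrm{Pois}(n(v,1-v,0))$. In each period, moves $E\to I$ have probability $1-u$ and moves $I\to R$ have probability $1/2$. The latter are observed, with a known truncated Gaussian reporting density.

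**Proposition 3.** *For $(u,v)=(1/4,1/2)$ and $(u,v)=(1/3,1/3)$, the total variation distance between the laws of $Y_{1:T}$ is at most $1-c$ for all $n,T$. Hence no estimator is consistent at both values, along any sequence of pairs $(n,T)$.*

With a fixed, known, positive reporting probability, $Y_1/n$ alone would separate these two values. Over-dispersion can therefore destroy consistency in a closed population.

### 6.4 Opportunities for further research

Theorem 2 covers a regime excluded from [14, Theorem 1], but does not contain that theorem. We require random reporting probabilities and an open population, and we omit mis-reporting and spurious counts. The rotavirus and measles models of [14] have no imported infections and are not covered; they would require an analysis of extinction.

We have not treated Monte Carlo error or the Laplace approximation of [13]. Proposition 3 rules out a general theorem for closed populations, but it does not decide the particular closed SIR model simulated in [13]. We make no claim that the rates in theorem 2 are optimal.

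## A Proofs and supporting results for section 4

**Proof of lemma 1.** Extend $f$ by zero to $(1,\infty)$. Let $\nu$ be the signed measure on $[0,1]$ with density $-f'$ and an atom of mass $f(1)$ at $1$. It has total variation $V$, and
$$
f(q)=\nu([q,\infty)),\qquad q>0. \tag{A.1}
$$
The Poisson–gamma and binomial–beta identities give
$$
L\mathsf Q_L(y)=\int\Pr(A_s>y)\,\nu(ds),\qquad (z+1)\mathsf P_z(y)=\int\Pr(A_s'>y)\,\nu(ds),
$$
where $A_s\sim\mathrm{Pois}(sL)$ and $A_s'\sim\mathrm{Bin}(z+1,s)$. Under any coupling,
$$
\sum_y|\Pr(A_s>y)-\Pr(A'_s>y)|\le\mathbb E|A_s-A_s'|\le\sqrt L+\sqrt{z+1}+|z+1-L|.
$$
The result follows from $L|\mathsf Q_L-\mathsf P_z|\le|L\mathsf Q_L-(z+1)\mathsf P_z|+|z+1-L|\mathsf P_z$. ∎

**Proof of lemma 2.** Put $y_*=y\wedge L$. If $y\ge1$, then $\mathrm{Pois}(y;u)\ge e^{-1}\mathrm{Pois}(y;y_*)$ for $u\in[y_*(1-\frac1{2y}),y_*]$. If $y=0$, the same holds for $u\in[0,1\wedge L]$. In the variable $q=u/L$, either interval has length at least $1/(2(1+y+L))$. Hence
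$$
\mathsf Q_L(y)\ge c(1+y+L)^{-C}\,\mathrm{Pois}(y;y_*). \tag{A.2}
$$
Stirling's formula gives $\mathrm{Pois}(y;y)\ge c(1+y)^{-1/2}$, and (4.2) follows.

For $y\ge1$ and $0<u\le L$, the inequality $\log x\le2(\sqrt x-1)$ gives
$$
\log\frac{\mathrm{Pois}(y;u)}{\mathrm{Pois}(y;y_*)}\le y_*\log\frac u{y_*}-u+y_*\le-(\sqrt u-\sqrt{y_*})^2 .
$$
For $y=0$ the two outer expressions are equal. Integrating over the event in (4.3) and dividing by (A.2) proves (4.3). ∎

## B Proofs and supporting results for section 5

Assumptions 1–5 are in force throughout this appendix.

### B.1 Time-uniform laws of large numbers

#### Preliminaries

Let $\bar H$ bound $|H_t|$ on $\mathcal X$. Put $M'=M+1+\bar H/(1-\bar\delta)$ and
$$
\mathcal X'=\{x\in\mathbb R^m_{\ge0}:|x|\le M',\ x^{(i)}\ge c_0/2\text{ for }i\in J\}.
$$
This set contains every non-negative vector within $c_0/2$ of $\mathcal X$, and it is preserved by each step $v_{s-1}\mapsto v_s$. We use $g^*$ and $h$ from assumption 3 with $\varepsilon=c_0/(2M')$. The following facts hold uniformly in $t,w,\theta$.

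**(F1)** $\Phi_t$ and $H_t$ are Lipschitz in $x\in\mathbb R^m_{\ge0}$, are bounded by $C(1+|x|)$, and are Lipschitz in $\theta$ for $x\in\mathcal X'$. This follows from assumption 1 and $|\eta(x)-\eta(x')|\le2|x-x'|/|x'|$.

**(F2)** Each $\log H_t^{(a)}$ is Lipschitz in $(\theta,x)\in\Theta\times\mathcal X'$. In case (I), use $H_t^{(a)}\ge c_0$. In case (II), assumption 4 gives the property for $\log(x^{(i)}K^{(i,j)}_{\eta(x)})$, and hence for sums of such flows.

**(F3)** $\mathrm{dist}(\Phi_t(x,w),\mathcal X)\le\bar\delta\,\mathrm{dist}(x,\mathcal X)$ for all $x\ge0$. Indeed, $\Phi_t(x,w)$ satisfies the lower bounds defining $\mathcal X$, so its distance is $(|\Phi_t(x,w)|-M)_+\le\bar\delta(|x|-M)_+$.

**(F4)** If $x\in\mathcal X'$, or $x$ is a possible value of $\lambda_{t-1}$, then
$$
\int H_t^{(a)}(x,w)^{-b}\,G_t(dw\mid\eta(x))\le C(1+|x|)^C .
$$
In case (I) this follows from $H_t^{(a)}\ge c_0$. In case (II) the updated flows in (4.1) are non-negative and immigration is added to them, so $x^{(i)}\ge c_0/2$ on $J$. Now apply assumption 4 to $H_t^{(i,j)}\ge x^{(i)}K^{(i,j)}_{t,1,\eta(x)}$.

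**Lemma 3.** *Let $x_t=\Phi^\theta_t(x_{t-1},w_t)$ with $x_0\in\mathcal X$. Let $z_t\in\mathbb R^m_{\ge0}$ satisfy $|z_0-x_0|\le e_0$ and $|z_t-\Phi_t^{\theta'}(z_{t-1},w_t)|\le e_t$. Then*
$$
\mathrm{dist}(z_t,\mathcal X)\le\sum_{s=0}^t\bar\delta^{\,t-s}e_s,\qquad|z_t-x_t|\le C|\theta-\theta'|+C\sum_{s=0}^t\omega^{t-s}e_s .
$$

*Proof.* The first bound follows from (F3). Let $z_t^\circ$ be a nearest point of $\mathcal X$ to $z_t$, and put $V_t=|z_t-z_t^\circ|$. By (F1),
$$
|z_t^\circ-\Phi_t^\theta(z^\circ_{t-1},w_t)|\le V_t+e_t+CV_{t-1}+C|\theta-\theta'|.
$$
Also $|z_0^\circ-x_0|\le2e_0$. Write $z_t^\circ-x_t$ as a telescoping sum. By assumption 5, the error made at time $s$ is multiplied by at most $C\omega^{t-s}$. Since $\bar\delta<\omega$, we have $\sum_s\omega^{t-s}V_s\le C\sum_s\omega^{t-s}e_s$, which gives the second bound. ∎

We borrow a notation from random matrix theory. Write $A\prec a_n$, or $A=O_\prec(a_n)$, if for all $p\ge1$ and $\kappa>0$ we have $\|A\|_p\le C_{p,\kappa}n^\kappa a_n$, uniformly in $t$ and $\theta$. Such bounds can be multiplied, by Hölder's inequality. They are preserved by conditional expectations and by geometrically weighted sums over time.

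An event is *negligible* if its probability is $O(n^{-j})$ for every $j$, uniformly in $t$ and $\theta$. If $A\prec a_n$, then $\{|A|>n^\kappa a_n\}$ is negligible. If $A\prec n^C$, its restriction to a negligible event is $O_\prec(n^{-j})$ for every $j$.

**Lemma 4.** *In the true model, with $H_t=H_t(X_{t-1},W_t)$,*
$$
|X_0-x_0|+|X_t-\Phi_t(X_{t-1},W_t)|+|Z_t/n-H_t|+\mathrm{dist}(X_t,\mathcal X)\prec n^{-1/2}, \tag{B.1}
$$
$$
\frac{|Z_t^{(a)}-nH_t^{(a)}|}{1+(nH_t^{(a)})^{1/2}}\prec1. \tag{B.2}
$$

*Proof.* Each individual survives a step with conditional probability at most $\bar\delta$. The population at any stage is therefore stochastically dominated by its initial size plus a $\mathrm{Pois}(Cn)$ variable, and so it is $O_\prec(n)$.

A binomial or Poisson variable $N$ with mean $\mu$ satisfies
$$
\|N-\mu\|_p\le C_p(1+\sqrt\mu). \tag{B.3}
$$
Thus the initial counts, and the output of each of the $3\tau$ operations in a period, differ from their conditional means by $O_\prec(\sqrt n)$. These means are Lipschitz in the preceding counts. This proves the first three bounds in (B.1), and the same bound for the deviation of the intermediate states from $v_s$. Lemma 3 gives the fourth.

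In case (I), (B.2) follows from $H_t^{(a)}\ge c_0$. In case (II), let $nV$ be the counts before step $s$, and let $\mu_s$ be the conditional mean number of moves $i\to j$ in that step. Outside a negligible event, $V$ and $v_{s-1}$ lie in $\mathcal X'$. As in (F2), we then have $\mu_s\le Cn\Lambda_s^{(i,j)}$ and
$$
|\mu_s-n\Lambda_s^{(i,j)}|\le Cn\Lambda_s^{(i,j)}|V-v_{s-1}|\le C(n\Lambda_s^{(i,j)})^{1/2}\sqrt n\,|V-v_{s-1}|.
$$
Apply (B.3) and sum over $s$. ∎

### B.2 Filtering accuracy

Fix $\theta$. Alongside the true model we construct a process $\lambda_t$, starting from $\lambda_0=x_0$. Let $\mathcal F_t$ be the history of both processes and put
$$
\mathcal G_t=\{X_{t-1}\in\mathcal X',\ \lambda_{t-1}\in\mathcal X'\}.
$$

* On $\mathcal G_t$ set $\tilde W_t=W_t$. Otherwise draw $\tilde W_t\sim G_t(\cdot\mid\eta(\lambda_{t-1}))$ independently.
* Put $L_t=nH_t(\lambda_{t-1},\tilde W_t)$. Given the true observation $Y_t$, draw each $\tilde q_t^{(a)}$ independently, with density proportional to $f^{(a)}(q)\mathrm{Pois}(Y_t^{(a)};qL_t^{(a)})$.
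* Compute $\lambda_t$ from the last line of (4.1), using $\tilde W_t$, $\tilde q_t$ and $Y_t$.

**Lemma 5.** *The event $\mathcal G_t^c$ is negligible, $|\lambda_t|\prec1$, and $D_t:=|X_t-\lambda_t|\prec n^{-1/2}$.*

*Proof.* **Step 1: confinement.** By (B.1), $|Y_t|/n\le|Z_t|/n\le\bar H+O_\prec(n^{-1/2})$. Moreover,
$$
(|\lambda_t|-M)_+\le\bar\delta(|\lambda_{t-1}|-M)_++|Y_t|/n .
$$
It follows that $|\lambda_t|\le M'-1+O_\prec(n^{-1/2})$, so $|Y_t|+|L_t|\prec n$. By (4.3),
$$
Y_t^{(a)}-\tilde q_t^{(a)}L_t^{(a)}=(Y_t^{(a)}-L_t^{(a)})_++O_\prec(\sqrt n). \tag{B.4}
$$
Since $\Gamma_t\ge0$, this gives $\lambda_t^{(i)}\ge c_0-O_\prec(n^{-1/2})$ for $i\in J$. Together with (B.1), these bounds show that $\mathcal G_t^c$ is negligible.

**Step 2: an error recursion.** On $\mathcal G_t$, (B.1) and (B.3) give
$$
n^{-1}(Y_t^{(a)}-L_t^{(a)})_+\le\big(q_t^{(a)}H_t^{(a)}(X_{t-1},W_t)-H_t^{(a)}(\lambda_{t-1},W_t)\big)_++O_\prec(n^{-1/2}).
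$$
The first term on the right is at most $CD_{t-1}$. By (F2) it vanishes unless $q_t^{(a)}>e^{-CD_{t-1}}$. Also $D_{t-1}\le2M'$ on $\mathcal G_t$.

Put $\bar D_t=D_t\wedge1$ and $q_t^*=\max_aq_t^{(a)}$. Apply lemma 3 to both $X$ and $\lambda$, with the common driving sequence $W$. Using (B.4), we obtain a constant $C_1$ and non-negative variables $N_t\prec n^{-1/2}$ such that
$$
D_t\le N_t+F_t,\qquad F_t=\omega F_{t-1}+C_1\bar D_{t-1}\mathbb I\big[q_t^*>e^{-C_1\bar D_{t-1}}\big],\qquad F_0=0. \tag{B.5}
$$
Here $F_t\le\bar F:=C_1/(1-\omega)$. The $q_t^*$ are independent. By assumption 2 the reporting densities are bounded and give uniformly positive mass to each fixed interval. Hence, for $v$ in any bounded subset of $[0,\infty)$,
$$
\Pr(q_t^*>e^{-v})\le Cv,\qquad\Pr(q_t^*\le e^{-v})\ge e^{-Cv}. \tag{B.6}
$$

**Step 3: the error becomes small.** Fix $t$ and $\kappa\in(0,1/10)$, and let $n$ be large. Put $\varepsilon=n^{-1/2+\kappa}$ and $\mathcal I=\{s\ge1:t-n^\kappa<s\le t\}$. Outside a negligible event, $N_{s-1},N_s\le\varepsilon$ for all $s\in\mathcal I$. We use (B.5) only where these bounds hold.

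Choose $l_n=O(\log n)$ with $\bar F\omega^{l_n}\le\varepsilon$. Call a block $\{u+1,\dots,u+l_n\}\subseteq\mathcal I$ *calm* if
$$
q^*_{u+j}\le\exp\{-C_1(\bar F\omega^{j-1}+\varepsilon)\},\qquad j=1,\dots,l_n .
$$
By induction in (B.5), all the indicators in a calm block vanish and $F_{u+j}\le\bar F\omega^j$. By (B.6), a block is calm with probability at least
$$
\exp\{-C(\bar F/(1-\omega)+l_n\varepsilon)\}\ge c .
$$
Disjoint blocks are independent. So if $t>n^\kappa$, then outside a negligible event some $s_0\in\mathcal I$ has $F_{s_0}\le\varepsilon$. If $t\le n^\kappa$, take $s_0=0$.

**Step 4: the error stays small.** Call $s\in\mathcal I$ *large* if $q_s^*>\exp(-\varepsilon n^\kappa)$. For fixed $j$, (B.6) bounds the probability of $j$ or more large times by $(C\varepsilon n^{2\kappa})^j\le C_jn^{-j/5}$.

Suppose there are fewer than $j$, and take $n$ so large that $2C_1(1+C_1)^j\le n^\kappa$. Let $j_s$ count the large times in $(s_0,s]$. We claim that
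$$
F_s+\varepsilon\le2\varepsilon(1+C_1)^{j_s},\qquad s_0\le s\le t .
$$
If this holds at $s-1$, then $C_1\bar D_{s-1}\le\varepsilon n^\kappa$. The indicator in (B.5) can therefore equal one only if $s$ is large, and then $F+\varepsilon$ grows by a factor at most $1+C_1$. This proves the claim.

Thus $\Pr(D_t>C_j\varepsilon)\le C_jn^{-j/5}$. Since $D_t\prec1$ and $j,\kappa$ are arbitrary, $D_t\prec n^{-1/2}$. ∎

### B.3 Relative entropy

Let $\tilde{\mathbb P}$ be the law of the construction in section B.2 up to time $T$, with the true $q_t$ integrated out. Define $\tilde{\mathbb Q}$ by making two changes:

* on $\mathcal G_t$, draw $W_t=\tilde W_t$ from $G_t(\cdot\mid\eta(\lambda_{t-1}))$;
* draw each $Y_t^{(a)}$ from $\mathsf Q_{L_t^{(a)}}$ instead of $\mathsf P_{Z_t^{(a)}}$, both mixtures being formed with $f^{(a)}$.

By Bayes' rule, $(\tilde W_t,\tilde q_t,Y_t,\lambda_t)$ follows (4.1) under $\tilde{\mathbb Q}$. So the two marginal laws of $Y_{1:T}$ are $\mathbb P^\theta_{n,T}$ and $\mathbb Q^\theta_{n,T}$. All other conditional distributions agree, and therefore
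$$
\log\frac{d\tilde{\mathbb P}}{d\tilde{\mathbb Q}}\le\sum_{t=1}^T\chi_t,\qquad
\chi_t=\mathbb I[\mathcal G_t]\left|\log\frac{g_t(W_t\mid\eta(X_{t-1}))}{g_t(W_t\mid\eta(\lambda_{t-1}))}\right|+\sum_a\log_+\frac{\mathsf P_{Z_t^{(a)}}(Y_t^{(a)})}{\mathsf Q_{L_t^{(a)}}(Y_t^{(a)})}. \tag{B.7}
$$

**Proposition 4.** *Under the construction of section B.2, $\chi_t\prec1$ and $\mathbb E[\chi_t\mid\mathcal F_{t-1}]\prec n^{-b}$.*

*Proof.* The first term of $\chi_t$ is at most $C\mathbb I[\mathcal G_t]h(W_t)D_{t-1}\prec n^{-1/2}$. Fix $a$, drop the indices, and call the corresponding summand $\chi$.

On $\mathcal G_t$, (F2) shows that $nH^{(a)}_t(X_{t-1},W_t)$ and $L$ are within a constant factor of each other. They differ by at most $CLD_{t-1}\le C\sqrt L\sqrt nD_{t-1}$. Lemmas 4 and 5 therefore give
$$
\zeta:=\frac{|Z-L|}{1+\sqrt L}\prec1 .
$$
Applying (F4) to $X_{t-1}$ on $\mathcal G_t$, and to $\lambda_{t-1}$ on its complement, gives
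$$
\mathbb E[L^{-b}\mid\mathcal F_{t-1}]\le Cn^{-b}(1+|\lambda_{t-1}|)^C\prec n^{-b}. \tag{B.8}
$$
In particular $\log_+(1/L)\prec1$.

Now $\chi\le-\log\mathsf Q_L(Y)$ and $Y\le Z$. If $L\ge1$, the last term in (4.2) is at most $(Z-L)^2/L\le4\zeta^2$. If $L<1$, it is at most $Z^2+Z\log(1/L)$, and $Z\le1+2\zeta$. Hence $\chi\prec1$.

By lemma 1 and $b\le1/2$, the total variation distance between $\mathsf P_Z$ and $\mathsf Q_L$ is at most
$$
1\wedge\frac{C(1+\zeta)(1+\sqrt L)}L\le C(1+\zeta)L^{-b}.
$$
This distance equals the conditional expectation of $1-e^{-\chi}$ given $\mathcal F_{t-1},Z,L$. Since $x\le(1+x)(1-e^{-x})$ for $x\ge0$, for every $\kappa>0$ we obtain
$$
\mathbb E[\chi\mid\mathcal F_{t-1}]\le Cn^{2\kappa}\,\mathbb E[L^{-b}\mid\mathcal F_{t-1}]+\mathbb E\big[\chi\,\mathbb I[\chi\vee\zeta>n^\kappa]\mid\mathcal F_{t-1}\big].
$$
The event in the last term is negligible. Now use (B.8) and the fact that $\kappa$ is arbitrary. ∎

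**Proof of theorem 1.** Relative entropy does not increase on taking marginals. By (B.7) and proposition 4, it is at most $\sum_{t\le T}\mathbb E\chi_t\le CTn^{-b'}$. ∎

### B.4 Forgetting in the limit model

**Lemma 6.** *Start (5.1) at time $t$ from two points of $\mathcal X$. For any test sequence, the two expectations of $\varphi_{t+j+l}(o_{t+j+1:t+j+l})$ differ by at most $Ce^{-c\sqrt j}$.*

*If the model is periodic, $\Pi^\theta$ exists and is unique. If $\varphi$ has the same period, then*
$$
\sup_\theta|\mathcal M_T(\theta;\varphi)-\mathcal M_\infty(\theta;\varphi)|\le C/T, \tag{B.9}
$$
*where $\mathcal M_\infty$ is the average over one cycle of the expectations of $\varphi_t$ under $\Pi^\theta$.*

*Proof.* For $x,x'\in\mathcal X$, assumption 3 and Jensen's inequality give
$$
\int g_t(w\mid\eta(x))\wedge g_t(w\mid\eta(x'))\,dw\ge\int g_t(w\mid\eta(x))e^{-Ch(w)|x-x'|}\,dw\ge e^{-C|x-x'|}.
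$$
Use the same $q$'s in the two copies and couple their $w$'s maximally at each step. Call a time at which the $w$'s differ a *mismatch*. After $i$ consecutive agreements the states are within $C\omega^i$, by assumption 5.

Consequently, at the start and after each mismatch, the conditional probability of no further mismatch is at least $\exp(-C\sum_i\omega^i)\ge c$. The conditional probability that there is a next mismatch, and that it comes more than $i$ steps later, is at most $C\omega^i$.

Take $i=\lfloor\sqrt{j/2}\rfloor$. A mismatch after time $t+j/2$ requires either at least $i$ mismatches, or a gap longer than $i$ before one of the first $i$. This has probability at most $(1-c)^i+Ci\omega^i$. Otherwise the relevant observations differ by at most $C\omega^{j/2}$. This proves the first claim.

In a periodic model, the state sampled once per cycle is a Feller chain on the compact set $\mathcal X$, so it has an invariant law. This yields a periodically stationary version of (5.1) indexed by $\mathbb Z$. The first claim gives uniqueness of its observation law, and summing over $j$ gives (B.9). ∎

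### B.5 Likelihood envelopes

Fix a test sequence, omit it from the notation, and put
$$
\mathcal D(y,\theta)=T\big(\bar\varphi(y_{1:T}/n)-\mathcal M_T(\theta)\big)^2 .
$$

**Proposition 5.** *There are $c,C,n_0$ such that for all $n\ge n_0$, $T\ge1$, $\theta_0\in\Theta$ and $r\in[0,1]$,*
$$
\sum_y\ \sup_{|\theta-\theta_0|\le r}\mathbb Q^\theta_{n,T}(y)\ e^{c\mathcal D(y,\theta_0)}\le2\exp\{CT(r+n^{-1/2})\}.
$$

*Proof.* **Step 1: a reference trajectory.** Run (4.1) with any $\theta$ in the ball. Put $O_t=q_t\odot L_t/n$, so that $Y_t\sim\mathrm{Pois}(nO_t)$. Define
$$
e_t=|Y_t/n-O_t|,\qquad V_t=\sum_{s=1}^t\bar\delta^{\,t-s}e_s,\qquad\varepsilon_t=r+\sum_{s=1}^t\omega^{t-s}e_s .
$$
By (F3), $\mathrm{dist}(\lambda_t,\mathcal X)\le V_t\le\varepsilon_t$. Call $t$ *regular* if $V_{t-1}\le c_0/2$. In that case $\lambda_{t-1}\in\mathcal X'$.

Define $x_t=\Phi_t^{\theta_0}(x_{t-1},W_t')$, starting from $x_0(\theta_0)$. Here $W_t'=W_t$ at regular times, and otherwise $W'_t$ is an independent draw from $G_t^{\theta_0}(\cdot\mid\eta(x_{t-1}))$. At an irregular time, replacing $W_t$ by $W_t'$ changes $\Phi_t^\theta(\lambda_{t-1},\cdot)$ by at most $C(1+V_{t-1})\le CV_{t-1}$. Lemma 3 and $\bar\delta<\omega$ now give
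$$
|\lambda_t-x_t|\le C\varepsilon_t . \tag{B.10}
$$
The quantities $x_t,V_t,\varepsilon_t$ are functions of $(W',O,Y)_{1:t}$ which do not involve $\theta$.

**Step 2: a dominating kernel.** With $H=H_t^{\theta_0}(x_{t-1},w)$, let
$$
\pi_t(w,o)=g_t^{\theta_0}(w\mid\eta(x_{t-1}))\prod_a\frac{f^{(a)}_{\theta_0}(o^{(a)}/H^{(a)})}{H^{(a)}}
$$
be the one-step density of the limit model. We construct a function $\bar\pi_t\ge\pi_t$ which bounds the conditional density of $(W_t',O_t)$ given the whole past. It will depend only on $\theta_0$, $r$ and $(W',O,Y)_{1:t-1}$, and will satisfy
$$
\int\bar\pi_t\,dw\,do\le e^{C\varepsilon_{t-1}},\qquad\bar\pi_t(w,o)=0\ \text{ if }|o|>C(1+\varepsilon_{t-1}). \tag{B.11}
$$

Suppose first that $t$ is regular. The conditional density has the form of $\pi_t$, with $(\theta,\lambda_{t-1})$ in place of $(\theta_0,x_{t-1})$. Put $v=C(\varepsilon_{t-1}\wedge1)$. By (B.10), (F2) and assumption 3, this substitution changes each $\log H^{(a)}$ by at most $v$, and changes $g_t$ by at most $vhg^*$.

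Let $\nu$ be the measure in (A.1) for $f^{(a)}_{\theta_0}$. Whenever $|\log s|\le v$,
$$
sf^{(a)}_\theta(sq)\le\bar f^{(a)}(q):=e^v\Big(f^{(a)}_{\theta_0}(q)+Cr\,\mathbb I[q\le e^v]+|\nu|\big([qe^{-v},qe^v]\big)\Big).
$$
This function vanishes for $q>e^v$, and Fubini's theorem gives $\int\bar f^{(a)}\le1+Cv$. Define $\bar\pi_t$ from $\pi_t$ by replacing $g_t^{\theta_0}$ with $g_t^{\theta_0}+vhg^*$ and $f_{\theta_0}^{(a)}$ with $\bar f^{(a)}$. Then (B.11) holds.

Now suppose that $t$ is irregular, so that $W_t'$ and $O_t$ are conditionally independent. For scalars $o,H>0$,
$$
f_\theta^{(a)}(o/H)/H\le C\,\mathbb I[o\le H]\,o^{b/k-1}H^{-b/k}.
$$
We have $|\lambda_{t-1}|\le M+\varepsilon_{t-1}$. By Hölder's inequality, (F1) and (F4), the conditional density of $O_t$ is therefore at most
$$
C(1+\varepsilon_{t-1})^C\prod_a(o^{(a)})^{b/k-1}\,\mathbb I\big[o^{(a)}\le C(1+\varepsilon_{t-1})\big].
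$$
Multiply this by $g_t^{\theta_0}(w\mid\eta(x_{t-1}))$ and add $\pi_t$ to obtain $\bar\pi_t$. Its mass is at most $C(1+\varepsilon_{t-1})^C$. This gives (B.11), because $\varepsilon_{t-1}>c_0/2$.

Multiplying the conditional density bounds, we conclude that every $\theta$ in the ball satisfies
$$
\mathbb Q^\theta_{n,T}(y)\le\bar{\mathbb Q}(y):=\int\prod_{t=1}^T\bar\pi_t(w_t,o_t)\mathrm{Pois}(y_t;no_t)\,dw_{1:T}\,do_{1:T}.
$$

**Step 3: martingale differences.** For any $(w,o)_{1:t}$, let $\Psi_t$ be the expectation of $T\bar\varphi(o_{1:T})$ when the remaining observations are generated by the limit model with parameter $\theta_0$, started from $x_t$. Put $\Delta_t=\Psi_t-\Psi_{t-1}$. Then
$$
\sum_{t=1}^T\Delta_t=T\big(\bar\varphi(o_{1:T})-\mathcal M_T(\theta_0)\big),\qquad\int\Delta_t\,\pi_t=0,\qquad|\Delta_t|\le C .
$$
For the last bound, note that changing $(w_t,o_t)$ affects at most $l$ terms directly. By lemma 6, it changes the later expectations by at most $\sum_jCe^{-c\sqrt j}$ in total. The bound holds for all $(w_t,o_t)$, including points outside the support of $\pi_t$.

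For $|u|\le1$, Hoeffding's lemma and (B.11) now give
$$
\int e^{u\Delta_t}\bar\pi_t\le e^{Cu^2}+e^C(e^{C\varepsilon_{t-1}}-1)\le\exp\{Cu^2+C'\varepsilon_{t-1}\}. \tag{B.12}
$$

**Step 4: absorbing the Poisson errors.** If $Y\sim\mathrm{Pois}(no)$, its moment generating function gives $\mathbb E\exp(\sqrt n|Y/n-o|)\le2^ke^{|o|}$. Let $A>0$ and $n\ge A^2$. By Jensen's inequality, (B.11) and (B.12),
$$
\int\bar\pi_t(w,o)\sum_{y_t}\mathrm{Pois}(y_t;no)\,e^{u\Delta_t+Ae_t-C_2\varepsilon_{t-1}}\,dw\,do\le\exp\{C_2(u^2+An^{-1/2})\}, \tag{B.13}
$$
for a constant $C_2$ which does not depend on $A$. We also have
$$
\sum_{t=1}^T\varepsilon_{t-1}\le rT+\frac1{1-\omega}\sum_{t=1}^Te_t,\qquad T|\bar\varphi(y/n)-\bar\varphi(o)|\le l\sum_{t=1}^Te_t .
$$
Choose $A=l+C_2/(1-\omega)$ and apply (B.13) successively for $t=T,\dots,1$. This gives
$$
\sum_y\bar{\mathbb Q}(y)\exp\big\{uT(\bar\varphi(y/n)-\mathcal M_T(\theta_0))\big\}\le\exp\{C_3T(u^2+r+n^{-1/2})\}.
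$$
We may take $C_3\ge2$. The bound then extends to $|u|>1$, by using $|\bar\varphi-\mathcal M_T|\le2$ and the case $u=0$. Averaging over $u\sim\mathcal N(0,1/(4C_3T))$ proves the proposition with $c=1/(8C_3)$. ∎

**Corollary 1.** *For all $\theta,\theta_0\in\Theta$,*
$$
|\mathcal M_T(\theta)-\mathcal M_T(\theta_0)|^2\le C(T^{-1}+|\theta-\theta_0|).
$$
*In the periodic case, $\mathcal M_\infty$ is continuous.*

*Proof.* We may assume $r=|\theta-\theta_0|\le1$. By proposition 5 and Jensen's inequality, both $\mathcal D(Y,\theta_0)$ and $\mathcal D(Y,\theta)$ have expectation at most $C+CT(r+n^{-1/2})$ under $\mathbb Q^\theta_{n,T}$. Use the triangle inequality and let $n\to\infty$. Continuity follows from (B.9). ∎

### B.6 Convergence of maximum PAL estimators

**Proof of theorem 2.** Write $\mathbb P=\mathbb P^{\theta^*}_{n,T}$, $\mathbb Q=\mathbb Q^{\theta^*}_{n,T}$ and $\hat\theta=\hat\theta_{n,T}$. The bounds are trivial for $n<n_0$, so assume $n\ge n_0$.

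*(i)* Cover $\Theta$ by at most $CT^d$ balls of radius $1/T$, with centres $\theta_j\in\Theta$. Let $j(y)$ index a ball containing $\hat\theta(y)$. By the definition of the estimator, $\mathbb Q(y)\le e\,\mathbb Q^{\hat\theta(y)}_{n,T}(y)$. Summing proposition 5 over the balls gives
$$
\mathbb E_{\mathbb Q}\,e^{c\mathcal D(Y,\theta_{j(Y)})}\le CT^de^{CT/\sqrt n}.
$$
The same bound holds for $\mathcal D(Y,\theta^*)$. By corollary 1,
$$
T|\mathcal M_T(\hat\theta)-\mathcal M_T(\theta^*)|^2\le C+3\mathcal D(Y,\theta_{j(Y)})+3\mathcal D(Y,\theta^*).
$$
After reducing $c$, we obtain
$$
\mathbb E_{\mathbb Q}\exp\big\{cT|\mathcal M_T(\hat\theta)-\mathcal M_T(\theta^*)|^2\big\}\le CT^de^{CT/\sqrt n}. \tag{B.14}
$$
For bounded $F$, the entropy inequality states that $\mathbb E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F$. Applying it to the exponent in (B.14), and using theorem 1, proves (i).

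*(ii)* The values $\mathcal M_\infty(\theta;\varphi)$, over all test sequences with the period of the model, determine $\Pi^\theta$. Each is continuous in $\theta$, and the set $\{\theta:\mathrm{dist}(\theta,\Theta^*)\ge\varepsilon\}$ is compact. So there are finitely many test sequences $\varphi^1,\dots,\varphi^N$ and $v>0$ such that, on this set,
$$
\max_i|\mathcal M_\infty(\theta;\varphi^i)-\mathcal M_\infty(\theta^*;\varphi^i)|\ge2v .
$$
By (B.9), for all large $T$ the same holds for $\mathcal M_T$ with lower bound $v$. Part (i) and Markov's inequality give (ii) for these $T$. The remaining values are covered by increasing $C_\varepsilon$.

*(iii)* Let $\mathcal E=\{\mathrm{dist}(\hat\theta,\Theta^*)\ge\varepsilon\}$. The separation just proved and (B.14) give $c_1>0$ such that $\mathbb Q(\mathcal E)\le e^{-2c_1T}$ for all large $n$ and $T$. By (B.7),
$$
\mathbb P(\mathcal E)\le e^{-c_1T}+\tilde{\mathbb P}\Big(\sum_{t=1}^T\chi_t>c_1T\Big).
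$$
Split each $\chi_t$ into its conditional mean and a martingale difference. Proposition 4, with the Minkowski and Burkholder inequalities, gives
$$
T_n^{-1}\sum_{t\le T_n}\chi_t\prec n^{-b}+T_n^{-1/2}.
$$
For $T=T_n\ge n^\kappa$, both terms bounding $\mathbb P(\mathcal E)$ are therefore summable in $n$. The Borel–Cantelli lemma completes the proof. ∎

## C Proofs for section 6

**Proof of proposition 1.** Take $J=\{S,I\}$. Assumptions 1 and 2 are immediate, assumption 4 is not needed, and assumption 5 is automatic. On $\Theta\times\mathcal S_\varepsilon$, the law of $W_t$ is gamma, with shape and rate that are Lipschitz functions taking values in compact subsets of $(0,\infty)$. If the shape lies in $[\sigma_-,\sigma_+]$, assumption 3 holds with
$$
h(w)=C(1+w+|\log w|),\qquad g^*(w)=C(w^{\sigma_--1}+w^{\sigma_+-1})e^{-cw}.
$$

It remains to recover $\theta$ from $\Pi^\theta$. In the stationary limit model write $x_t=\delta(S_t,E_t,I_t,R_t)$. Then $o_t=q_tI_t$, and
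$$
\begin{aligned}
S_t&=\delta S_{t-1}-B_t+\alpha_S,&B_t&=\delta S_{t-1}(1-e^{-w_t}),\\
E_t&=\delta e^{-\rho}E_{t-1}+B_t,&C_t&=\delta(1-e^{-\rho})E_{t-1},\\
I_t&=\delta e^{-\gamma}I_{t-1}+C_t+\alpha_I,&w_t&=\beta\xi_tI_{t-1}/N,
\end{aligned}
$$
where $N=(\alpha_S+\alpha_I)/(1-\delta)$ is the constant total. In particular $\alpha_I\le I_t\le N$.

*The reporting parameters.* Let $\phi$ be the untruncated $\mathcal N(\mu_q,\sigma_q^2)$ density, and put $z=\int_0^1\phi$. On $(0,\alpha_I)$ the density of $o_t$ equals
$$
\psi(o)=z^{-1}\,\mathbb E[\phi(o/I_t)/I_t].
$$
The function $\psi$ is entire, so $\Pi^\theta$ determines it on all of $\mathbb R$. Since
$$
\int_{\mathbb R}\psi=z^{-1},\qquad\int_{-\infty}^0\psi=z^{-1}\int_{-\infty}^0\phi,
$$
we recover the Gaussian distribution function at $0$ and at $1$. These two values determine $\mu_q$ and $\sigma_q$.

*The law of the prevalence.* Dividing each mixed moment of $(o_t)$ by the corresponding moments of the $q_t$ gives the mixed moments of $(I_t)$. This process is bounded, so its law is determined.

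*The progression rates.* Given the past, $w_t<\varepsilon$ with probability at least $\Pr(\beta\xi_t<\varepsilon)>0$. Arbitrarily long runs of arbitrarily small $B_t$ thus have positive probability, and
$$
\operatorname{ess\,inf}I_t=\frac{\alpha_I}{1-\delta e^{-\gamma}} .
$$
This determines $\gamma$, so $C_t$ is a known function of $(I_{t-1},I_t)$. Next, $E_{t-1}>0$ almost surely and
$$
C_{t+1}/C_t=\delta e^{-\rho}+B_t/E_{t-1}.
$$
The essential infimum of this ratio is $\delta e^{-\rho}$, which determines $\rho$.

*The transmission parameters.* Now $E_t$, $B_t$, $S_t=\sum_{j\ge0}\delta^j(\alpha_S-B_{t-j})$ and $w_t$ are, in turn, known functions of the path of $I$. The law of $Nw_t/I_{t-1}=\beta\xi_t$ is therefore determined, and with it $\beta$ and $\sigma_\xi$. ∎

**Proof of proposition 2.** Along each orbit the Jacobians converge to a matrix of spectral radius less than one. So for each $(x,\theta)$ there is $j$ such that the $j$th iterate of $\Phi$ has Jacobian norm less than $1/2$ at $x$. By continuity and compactness, $j$ can always be chosen below a fixed $j_0$. The chain rule then bounds the Jacobian of every $j$th iterate by $C2^{-j/j_0}$. Since $\mathcal X$ is convex, assumption 5 follows. ∎

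**Proof of proposition 3.** The mean infective counts, divided by $n$, solve $I_t=I_{t-1}/2+(1-u)vu^{t-1}$ with $I_0=1-v$. For the two parameter values the solutions are
$$
I_t=2\cdot2^{-t}-\tfrac32\,4^{-t},\qquad I_t'=2\cdot2^{-t}-\tfrac43\,3^{-t}.
$$
Both are positive, and $\sum_t|\log(I_t/I'_t)|<\infty$.

Each individual makes the observed move only once. By the colouring theorem [9], given the reporting probabilities, the $Y_t$ are independent with laws $\mathrm{Pois}(nq_tI_{t-1}/2)$, and similarly for $I'$.

The truncated Gaussian density $f$ has a Lipschitz logarithm on $[0,1]$. For $0<o\le I\le I'$, this gives
$$
f(o/I')/I'\ge e^{-C\log(I'/I)}f(o/I)/I .
$$
Hence $q_tI_{t-1}$ and $q_t'I'_{t-1}$ can be coupled to agree with probability at least $\exp\{-C|\log(I_{t-1}/I'_{t-1})|\}$. Do this independently for each $t$. With probability at least some $c>0$ they agree for all $t$, and then the two data sequences can be taken equal. The constant $c$ depends on neither $n$ nor $T$. An estimator consistent at both values would force the total variation distance to tend to one, which is impossible. ∎
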